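\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\aff}{\mathrm{aff}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\sign}{sign}

\title{Guaranteeing Demand Response Bands for Every EV Arrival Pattern:\\ A Causal Routing Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregator of electric vehicles (EVs) that sells demand response must charge every vehicle on time and keep its total load between a floor and a ceiling, for every arrival pattern in a given range. We show that one linear program of polynomial size determines the largest tolerable range up to a polylogarithmic factor. With $T$ time slots and $|\J|$ vehicle categories, if any causal policy is safe for given forecast errors, then an affine policy is safe for errors smaller by a factor $O(\log T\,\log(T|\J|))$. The same holds for multistage robust minimum cost flows on arbitrary capacitated networks, with no increase in worst-case cost, and a loss of $\Omega(\log T)$ is unavoidable. These worst-case guarantees have no counterpart for general linear constraints, where the loss is polynomial even with one decision stage. As an application, we obtain a tractable action set that makes any forward dynamic program for EV charging recursively feasible, together with a bound on its conservatism.
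\end{abstract}

\section{Introduction}
Most EVs stay parked for much longer than they need to charge, and an aggregator can sell this slack to the grid. In doing so it makes two promises. Each driver receives the requested energy before leaving, and the total load stays in an agreed band in each time slot. Both promises are made before the vehicles arrive, and they pull in opposite directions. If the aggregator charges slowly, a surge of arrivals pushes the load through the ceiling. If it charges quickly, a lull leaves too little demand to reach the floor.

Shao, Harirchi, Dave and Gupta \cite{shao} gave a model of this problem whose dimension does not grow with the fleet. They group vehicles by arrival time and menu choice, take the size of each group to be a bounded random variable, and impose both promises as hard constraints in a dynamic program (DP). The value of this DP is finite exactly at the states from which the promises can be kept for all possible future arrivals. The set of these states determines which contracts can be signed and which charging decisions are safe. Our goal is to approximate it in polynomial time, with a guarantee relative to all causal policies.

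\subsection{Related works}

\subsubsection{Flexibility of a Known Fleet}
When all vehicles are known, the feasible load profiles form a generalized polymatroid \cite{mukhi}. This description is not causal, since two feasible profiles with a common beginning may need different initial allocations \cite{angeli}. Real-time descriptions include the flexibility feedback of Li et al.\ \cite{li} and inner approximations of reachable sets \cite{liu}.

\subsubsection{Scheduling with Uncertain Arrivals}
Xu et al.\ \cite{xu} derived a priority rule for the stochastic problem, and Nakahira et al.\ \cite{nakahira} studied online feasibility under a ceiling with resource augmentation. Shao et al.\ \cite{shao} allow a floor as well and apply fitted value iteration. Their forward pass constrains each category separately, which does not ensure feasibility when the band is active (Section \ref{sec:challenges}).

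\subsubsection{Affine Policies}
Policies that are affine in past disturbances can be optimized by linear programming \cite{bental}, are recursively feasible \cite{goulart}, and are widely used in power systems \cite{lorca}. Bertsimas, Iancu and Parrilo \cite{bip} proved that they are optimal in multistage problems with a \emph{one-dimensional} state, and gave counterexamples to extensions. Further conditions for exact optimality appear in \cite{iancu,murthy,exact}. Approximation bounds are known for covering problems, in which a surplus does not violate any constraint \cite{bg,eg,thomae}. Affine routing in two-stage networks was studied in \cite{poss}. El Housni and Goyal \cite{eg} showed that affine policies can be poor for two-stage network recourse with budgeted uncertainty, and asked for guarantees for network matrices.

To our knowledge, no subpolynomial bound was known on the loss of affine policies in multistage networks with interval uncertainty and hard two-sided constraints, or in the charging problem in particular.

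\subsection{Our Contribution}
\begin{enumerate}
\item We prove that a linear program approximates the largest tolerable arrival uncertainty within a factor $O(\log T\,\log(T|\J|))$. The factor does not depend on the number of vehicles, the demands, the rates or the band, which may have zero width (Theorem \ref{thm:ev}).
\item We prove the corresponding result, including worst-case costs, for multistage network flows whose demands increase with each uncertain parameter (Theorem \ref{thm:net}). This is an approximate version of the theorem of \cite{bip} for networks of any dimension.
\item We derive both from a causal routing theorem (Theorem \ref{thm:route}). It bounds the \emph{worst-case} arc loads of a linear policy by the \emph{average} arc loads of an arbitrary policy under one fixed, strongly correlated distribution.
\item We show that a loss of $\Omega(\log T)$ is necessary, and that $\Theta(\log T)$ is the exact order for networks with bounded path length (Theorem \ref{thm:lower}).
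\item We give a recursively feasible action set for the forward DP of \cite{shao} and bound what it excludes (Corollary \ref{cor:safe}).
\end{enumerate}

Several tools in the proofs are standard. Duality with arc lengths is used as in oblivious routing \cite{racke}, and suppressing very short arcs is a device from metric embeddings \cite{bartal}. The dyadic decomposition is in the spirit of the Rademacher--Menshov inequality, and our test distribution is the sign of a dyadic version of Voss's $1/f$ noise \cite{gardner}. The lower bound rests on the classical behavior of the Hilbert matrix under triangular truncation \cite{kp}.

\subsection{Outline of the Paper}
Section \ref{sec:model} formulates the charging and network problems, and Section \ref{sec:main} states the main results. Section \ref{sec:pot} constructs the potentials used to prove them in Section \ref{sec:proof}. Section \ref{sec:forward} applies the results to forward scheduling. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:conclusion} concludes.

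\subsection{Notations}
In a directed graph $(V,E)$ with a root $o$, a flow is any vector $f\in\R^E$. For $v\ne o$, $\partial f(v)$ is the inflow minus the outflow at $v$. A potential is a function $p:V\to\R$ with $p(o)=0$, and $\nabla_e p$ is its value at the head of $e$ minus its value at the tail. We write $\langle a,p\rangle=\sum_{v\neq o}a(v)p(v)$, so that
\begin{equation}\label{eq:parts}
\langle\partial f,p\rangle=\sum_{e\in E}f_e\nabla_e p.
\end{equation}
The letter $C$ denotes a universal constant.

\section{Problem Formulation}\label{sec:model}
The horizon is $\{1,\dots,T\}$ with $T\ge2$, and $\J$ is a finite set of categories. Category $j$ has an arrival time $t_j$, a demand $m_j$ per vehicle, and rate limits $r_{j,s}\ge0$ per vehicle, with $r_{j,s}=0$ for $s<t_j$. The charging profiles of one vehicle form the set
\[
\mathcal P_j=\Big\{y\in\R^T:\ 0\le y_s\le r_{j,s}\text{ for all }s,\ \ \sum_s y_s=m_j\Big\},
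\]
which we assume is nonempty. A category $(t,m,n)$ of \cite{shao} is the case $t_j=t$ and $m_j=m$, with $r_{j,s}=r$ for $t\le s<t+n$ and zero otherwise.

The number of vehicles in category $j$ is observed at time $t_j$ and equals
\[
w_j=\hat w_j+\rho\,\delta_j\xi_j,\qquad \xi_j\in[-1,1].
\]
Here $\hat w_j>0$ is the forecast, $\delta_j\ge0$ is the scale of its error, and $\rho\ge0$ is the \emph{radius}. We assume that some $\delta_j$ is positive. To keep counts nonnegative, we only consider $\rho\le\rho_{\max}:=\min_{j:\delta_j>0}\hat w_j/\delta_j$.

\subsection{Safe Policies}
A \emph{policy} allocates energy $u_{j,s}(\xi)$ to category $j$ in slot $s$, and this amount may depend only on the $\xi_i$ with $t_i\le s$. The policy is \emph{safe at radius $\rho$} if, for all $\xi\in[-1,1]^\J$,
\begin{equation}\label{eq:safe}
u_j(\xi)\in w_j\mathcal P_j\ \text{ for all }j,\qquad d^1_s\le\sum_j u_{j,s}(\xi)\le d^2_s\ \text{ for all }s.
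\end{equation}
The vehicles of a category share its allocation equally. We assume that the nominal problem, with $\rho=0$, is feasible. Let $\rho^*$ be the largest radius at which a safe policy exists.

It suffices to satisfy \eqref{eq:safe} at the corners $\xi\in\{-1,1\}^\J$, because multilinear interpolation preserves causality and linear constraints. Thus $\rho^*$ is attained, as the value of a linear program of exponential size. For the same reason, restricting the counts to integers changes nothing when the numbers $\hat w_j\pm\rho\delta_j$ are integers.

\subsection{A Network Model}
Let $(V,E)$ be a directed graph with root $o$. Arc $e$ has a decision time $\tau_e\in\{1,\dots,T\}$, a cost $c_e\in\R$, and possibly infinite bounds $\underline f_e\le\overline f_e$. Parameter $\xi_j$ is observed at time $t_j$ and acts on the demands through a vector $a_j\in\R^{V\setminus\{o\}}$ with
\[
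a_j\ge0 .
\]
A map $\xi\mapsto f(\xi)$ is \emph{causal} if $f_e$ depends only on the $\xi_j$ with $t_j\le\tau_e$. It is safe at radius $\rho$ if
\[
\underline f\le f(\xi)\le\overline f,\qquad \partial f(\xi)=b+\rho\sum_j\xi_ja_j\qquad\text{for all }\xi\in[-1,1]^\J,
\]
where $b$ is the nominal demand. Let $W^*(\rho)$ be the infimum of $\sup_\xi c^{\mathsf T}f(\xi)$ over safe causal maps, and $+\infty$ if there are none. We assume that $W^*(0)$ is finite.

Time-expanded graphs put lossless storage fleets, reservoir systems, and multi-echelon inventory systems with lead times and capacities in this form. Parallel arcs give convex piecewise linear costs. The condition $a_j\ge0$ holds whenever each node has its own demand interval, and it also allows common factors with nonnegative loadings.

\subsection{Key Challenges}\label{sec:challenges}
Safety cannot be enforced one category at a time. Take $r=1$, a ceiling of $1$ in each of three slots, and three vehicles of category $(1,1,3)$. Charging one unit per slot is feasible. The constraint set $\Gamma'$ of \cite[Section 6]{shao} also permits idling in the first slot, after which no feasible schedule remains.

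A natural way to make a safe policy affine is to keep its first-order Fourier coefficients under independent random signs. Arguments of this type, such as Pisier's bound on the Rademacher projection \cite{pisier}, control the linear part \emph{on average}. For a single constraint they bound the $\ell_2$ norm of the coefficients, whereas safety at every corner requires a bound on their $\ell_1$ norm. Theorem \ref{thm:lower}(iii) shows that this difference costs a polynomial factor in general. We therefore need to reroute the flows, using the network and the sign of the $a_j$, without using any arc before the relevant parameter is known.

\section{Affine Policies and Causal Routing}\label{sec:main}
An \emph{affine} charging policy has the form
\[
u_{j,s}(\xi)=u^0_{j,s}+\sum_{i:\,t_i\le s}G_{j,s,i}\,\xi_i .
\]
Each constraint in \eqref{eq:safe} then consists of inequalities $\alpha+\sum_i\beta_i\xi_i\ge0$, with $\alpha$ and $\beta_i$ affine in $(u^0,G,\rho)$. Such an inequality holds on the cube exactly when $\alpha\ge\sum_i|\beta_i|$. As in \cite{bental}, the largest radius $\rho^{\aff}$ of a safe affine policy is therefore the value of a linear program with $O(T|\J|^2)$ variables and constraints. In the network model, the best worst-case cost $W^{\aff}(\rho)$ of a safe affine causal map is likewise given by a linear program of polynomial size.

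\begin{theorem}\label{thm:ev}
Let $K=C\log T\,\log(T|\J|)$. If some charging policy is safe at radius $\rho$, then an affine policy is safe at radius $\rho/K$. Consequently,
\[
\rho^{\aff}\le\rho^*\le K\rho^{\aff}.
\]
\end{theorem}

\begin{theorem}\label{thm:net}
In the network model, let $h\geq1$ be the largest number of arcs on a simple path, ignoring directions, and let $K=C\log T\cdot\min\{\log(T|E|),\,h\}$. Then, for every $\rho\geq 0$,
\[
W^{\aff}(\rho/K)\le W^*(\rho)\le W^{\aff}(\rho).
\]
\end{theorem}

If $b=0$ and all bounds lie in $\{0,\pm\infty\}$, both values are proportional to $\rho$. Theorem \ref{thm:net} is then an ordinary $K$-approximation of the worst-case cost.

\subsection{A Test Distribution}
Let $L$ be the smallest odd integer with $2^{L-1}\ge T$, so that $3\le L\le\log_2T+3$. Halving $\{1,\dots,2^{L-1}\}$ repeatedly gives a binary tree of \emph{blocks}. A block $B$ has a first slot $s(B)$ and a depth $\dep(B)\in\{0,\dots,L-1\}$. Each slot lies in exactly $L$ blocks. Draw independent uniform signs $\varepsilon_B$ and set
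\begin{equation}\label{eq:test}
\xi_j=\sign\Big(\sum_{B\ni t_j}\varepsilon_B\Big).
\end{equation}
This distribution has mean zero and depends only on $T$ and the times $t_j$.

\begin{theorem}[Causal routing]\label{thm:route}
Let $a_j\ge0$, and let $F$ be a causal map with $\partial F(\xi)=\sum_j\xi_ja_j$ for all $\xi\in\{-1,1\}^\J$. Let $\mu_e=\E|F_e(\xi)|$ under \eqref{eq:test}. Then there are flows $g_j$ such that
\begin{equation}\label{eq:route}
\partial g_j=a_j,\qquad g_{j,e}=0\ \text{ if }\tau_e<t_j,\qquad \sum_j|g_{j,e}|\le K_0\,\mu_e\ \text{ for all }e,
\end{equation}
where $K_0=CL\sqrt{\log(h+1)\,\log(L|E|)}$. The same conclusion holds with $K_0=4(h+1)L$ for a second mean-zero distribution, which also depends only on $T$ and the $t_j$.
\end{theorem}

\section{Properties of Distance Potentials}\label{sec:pot}
Fix arc lengths $\ell_e\ge0$ and put $H=h+1$. For $1\le k\le2^{L-1}$, let $G_k$ be the undirected graph on $V$ formed by the arcs with $\tau_e\ge k$. Let $\dist_k(v)$ be the distance from $o$ to $v$ in $G_k$. It is the price of delivering one unit to $v$ using only decisions that are still open at time $k$.

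\subsection{Saturated Distances}
We first modify the distances so that an arc separates its endpoints only while their values are not too large compared with its length.

\begin{lemma}\label{lem:sat}
There are potentials $0\le\varphi_1\le\varphi_2\le\cdots$ with the following properties.
\begin{enumerate}
\item[(i)] $\varphi_k(v)\ge\dist_k(v)/2$ whenever $\dist_k(v)<\infty$.
\item[(ii)] If $e$ joins $v$ and $v'$ and $\tau_e\ge k$, then $|\nabla_e\varphi_k|\le\ell_e$. Moreover, $\nabla_e\varphi_k=0$ if $\varphi_k(v)$ or $\varphi_k(v')$ exceeds $H\ell_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\Theta_e(x)=\max\{x,\min\{x+\ell_e,H\ell_e\}\}$. This map is nondecreasing and satisfies $\Theta_e(x)\ge x$. The \emph{value} of a walk from $o$ is obtained by starting from $0$ and applying $\Theta_e$ for its successive arcs. Removing a cycle cannot increase the value. Let $\varphi_k(v)$ be the minimum of $\sum_e\ell_e$ and the values of all walks from $o$ to $v$ in $G_k$. Then $\varphi_k(o)=0$, and $\varphi_k$ is nondecreasing in $k$.

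For an arc $e$ of $G_k$ joining $v$ and $v'$, we have $\varphi_k(v)\le\Theta_e(\varphi_k(v'))$. If $\varphi_k(v)>\varphi_k(v')$, this gives $\varphi_k(v)\le\min\{\varphi_k(v')+\ell_e,H\ell_e\}$, which proves (ii).

For (i), take a simple path to $v$ of least value $x$. All intermediate values are at most $x$. Each arc of the path with $\ell_e\ge x/h$ therefore adds its full length, since $x+\ell_e\le H\ell_e$. These arcs have total length at most $x$. The other arcs number at most $h$, so they also have total length at most $x$. Hence $\dist_k(v)\le2x$. Since also $\dist_k(v)\le\sum_e\ell_e$, (i) follows.
\end{proof}

\subsection{A Dyadic Decomposition with Small Gradients}
The next lemma is the main step. It covers each $\varphi_k$ by pieces attached to the blocks that contain $k$. Although there are more than $T$ blocks, the squared gradients on any one arc sum to only $O(L\log H)\,\ell_e^2$.

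\begin{lemma}\label{lem:dyadic}
Let $Q=8L(2\log_2H+5)$. There are potentials $A_B\ge0$, one for each block, such that
\begin{enumerate}
\item[(i)] $\sum_{B\ni k}A_B\ge\varphi_k/2$ for every $k$;
\item[(ii)] $|\nabla_eA_B|\le2\ell_e$ whenever $s(B)\le\tau_e$;
\item[(iii)] $\sum_{B:\,s(B)\le\tau_e}(\nabla_eA_B)^2\le Q\ell_e^2$ for every arc $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Discount by depth, take running maxima down the tree, and take increments:
\[
\psi_B=2^{-\dep(B)/L}\varphi_{s(B)},\qquad R_B=\max_{B'\supseteq B}\psi_{B'},\qquad A_B=R_B-R_{\mathrm{par}(B)}.
\]
The maximum is pointwise, $\mathrm{par}(B)$ is the parent of $B$, and $R_{\mathrm{par}(B)}=0$ for the top block. The sum in (i) telescopes to $R_{\{k\}}\ge\psi_{\{k\}}\ge\varphi_k/2$.

Suppose that $s(B)\le\tau_e$. Lemma \ref{lem:sat}(ii) then applies to $\varphi_{s(B')}$ for every $B'\supseteq B$. Thus $|\nabla_eR_B|\le\ell_e$, and the same holds for the parent, which gives (ii). We also have
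\begin{equation}\label{eq:flat}
\nabla_eR_B=0\quad\text{if $R_B$ exceeds $H\ell_e$ at an endpoint of $e$.}
\end{equation}
Indeed, at the endpoint where $R_B$ is larger, the maximum is attained by a block $B'$ with $\varphi_{s(B')}>H\ell_e$. So $\psi_{B'}$ takes the same value at the other endpoint.

\emph{Counting the active blocks.} Fix a node $v$, and call $B$ \emph{active} if $A_B(v)>0$. This means that $\psi_B(v)$ is positive and exceeds $\psi_{B'}(v)$ for every $B'\supsetneq B$. We claim that, for $0<\alpha\le\beta$,
\begin{equation}\label{eq:count}
\#\{B\text{ active}:\ \alpha\le\varphi_{s(B)}(v)\le\beta\}\le L\big(2\log_2(\beta/\alpha)+1\big).
\end{equation}
Put $\lambda_B=L\log_2\varphi_{s(B)}(v)$ and $\nu_B=\lambda_B-\dep(B)=L\log_2\psi_B(v)$. A left child has the same first slot as its parent, so it is never active. In particular, active blocks have distinct first slots. Let $B$ and $B'$ be active with $s(B)<s(B')$. Then $\lambda_{B'}\ge\lambda_B$, and there are two cases.
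\begin{itemize}
\item If $B'\subset B$, then $\nu_{B'}>\nu_B$. Since $B'$ is deeper than $B$, this implies $\lambda_{B'}>\lambda_B+1$.
\item Otherwise $B$ and $B'$ are disjoint. The smallest block containing both has a left child containing $B$ and a right child $D$ containing $B'$. As $B$ is not a left child, $\dep(B)\ge\dep(D)+1$. Also $\lambda_D\ge\lambda_B$. Hence $\nu_{B'}\ge\nu_D\ge\nu_B+1$.
\end{itemize}
In both cases $\lambda+\nu$ increases by at least $1$ from $B$ to $B'$. For the blocks counted in \eqref{eq:count}, the quantity $\lambda+\nu=2\lambda-\dep$ lies in an interval of length $2L\log_2(\beta/\alpha)+L-1$. This proves \eqref{eq:count}.

\emph{Summing the gradients.} By (ii), we may assume $\ell_e>0$. Assign each block with $s(B)\le\tau_e$ and $\nabla_eA_B\ne0$ to the endpoint $v$ of $e$ at which $A_B$ is larger. The block is active at $v$, and
\[
|\nabla_eA_B|\le\min\{2\ell_e,A_B(v)\}\le\min\{2\ell_e,\varphi_{s(B)}(v)\}.
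\]
We split the blocks assigned to $v$ into three groups.
\begin{itemize}
\item $\varphi_{s(B)}(v)\le\ell_e$. By \eqref{eq:count}, at most $3L$ of these blocks have $\varphi_{s(B)}(v)\in(2^{-i-1}\ell_e,2^{-i}\ell_e]$. The group contributes at most $3L\sum_{i\ge0}4^{-i}\ell_e^2=4L\ell_e^2$.
\item $\ell_e<\varphi_{s(B)}(v)\le2H\ell_e$. By \eqref{eq:count}, the group contributes at most $4L(2\log_2H+3)\ell_e^2$.
\item $\varphi_{s(B)}(v)>2H\ell_e$. Suppose that $B$ has a parent $P$. If $\varphi_{s(P)}(v)>2H\ell_e$, then $R_B(v)\ge R_P(v)>H\ell_e$, and \eqref{eq:flat} gives $\nabla_eA_B=0$, a contradiction. So $P$ contains the last slot $k$ with $\varphi_k(v)\le2H\ell_e$, and $B$ is its right child. The group thus has at most one block per depth and contributes at most $4L\ell_e^2$.
\end{itemize}
Adding the three groups at both endpoints proves (iii).
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proof}

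\subsection{Proof of Theorem \ref{thm:route}}
\emph{Reduction to distances.} Changing only $\xi_j$ from $-1$ to $1$ changes $F$ by a flow that is supported on $G_{t_j}$ and has divergence $2a_j$. The divergence sums to zero on every component of $G_{t_j}$ that does not contain $o$. Since $a_j\ge0$, every node with $a_j(v)>0$ is connected to $o$ in $G_{t_j}$.

Let $\mathcal Z$ be the set of $z\in\R^E$ such that $z_e\ge\sum_j|g_{j,e}|$ for all $e$, for some flows $g_j$ satisfying the first two conditions in \eqref{eq:route}. This is a nonempty polyhedron, and it is closed under increasing coordinates. If $K_0\mu\notin\mathcal Z$, then some $\ell\ge0$ satisfies $K_0\ell^{\mathsf T}\mu<\ell^{\mathsf T}z$ for all $z\in\mathcal Z$. One element of $\mathcal Z$ is obtained by sending each amount $a_j(v)$ along a shortest path in $G_{t_j}$. It is therefore enough to prove that, for every $\ell\ge0$,
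\begin{equation}\label{eq:dual}
S:=\sum_j\ \sum_{v:\,a_j(v)>0}a_j(v)\dist_{t_j}(v)\ \le\ K_0\sum_e\ell_e\mu_e .
\end{equation}

\emph{A random potential.} Take $A_B$ and $Q$ from Lemma \ref{lem:dyadic}. The probability that $L-1$ independent uniform signs sum to zero is
\[
q=2^{-(L-1)}\binom{L-1}{(L-1)/2}\ge\frac1{\sqrt{2L}} .
\]
Let $\Lambda=\sqrt{2Q\ln(4|E|/q)}$. List the blocks in any fixed order, and for each arc $e$ consider the partial sums of
\[
\sum_B\mathbf 1\{s(B)\le\tau_e\}\,\varepsilon_B\nabla_eA_B .
\]
Set $\chi_B=1$ if, for every arc $e$, all partial sums that end before $B$ have absolute value at most $\Lambda\ell_e$. Otherwise set $\chi_B=0$. Then $\chi_B$ does not depend on $\varepsilon_B$, and it is nonincreasing along the list.

The maximal form of Hoeffding's inequality \cite{hoeffding} states that some partial sum of $\sum_i\varepsilon_ix_i$ exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sum_ix_i^2))$. The sums for arcs of length zero vanish. Lemma \ref{lem:dyadic}(iii) and a union bound over the other arcs give
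\begin{equation}\label{eq:stop}
\mathbb P(\chi_B=0)\le2|E|\exp\big(-\Lambda^2/(2Q)\big)=q/2 .
\end{equation}
Define
\[
\Phi=\sum_B\chi_B\varepsilon_BA_B,\qquad M_e=\sum_{B:\,s(B)\le\tau_e}\chi_B\varepsilon_B\nabla_eA_B .
\]
The stopped sum $M_e$ overshoots its threshold by at most one term. By Lemma \ref{lem:dyadic}(ii), $|M_e|\le(\Lambda+2)\ell_e$ for every outcome.

\emph{Testing $F$ against $\Phi$.} By \eqref{eq:parts},
\begin{equation}\label{eq:pair}
\sum_j\sum_B\E[\xi_j\chi_B\varepsilon_B]\,\langle a_j,A_B\rangle=\sum_e\E[F_e\nabla_e\Phi].
\end{equation}
Consider the right side. If $s(B)>\tau_e$, then $F_e$ does not depend on $\varepsilon_B$, by causality. Neither does $\chi_B$, so $\E[F_e\chi_B\varepsilon_B]=0$. The right side therefore equals $\sum_e\E[F_eM_e]$, which is at most $(\Lambda+2)\sum_e\ell_e\mu_e$.

On the left side, the terms with $t_j\notin B$ vanish for the same reason. If $t_j\in B$, average first over $\varepsilon_B$. The average of $\xi_j\varepsilon_B$ is $1$ if the other $L-1$ signs in \eqref{eq:test} sum to zero, and it is $0$ otherwise. By \eqref{eq:stop}, $\E[\xi_j\chi_B\varepsilon_B]\ge q-q/2$. Since $a_j\geq0$ and $A_B\ge0$, Lemmas \ref{lem:dyadic}(i) and \ref{lem:sat}(i) show that the left side is at least
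\[
\frac q2\sum_j\Big\langle a_j,\sum_{B\ni t_j}A_B\Big\rangle\ge\frac q4\sum_j\langle a_j,\varphi_{t_j}\rangle\ge\frac q8\,S .
\]
Thus \eqref{eq:dual} holds for any $K_0\geq8(\Lambda+2)/q$, and $8(\Lambda+2)/q=O\big(L\sqrt{\log H\,\log(L|E|)}\big)$. The second distribution is treated in Appendix \ref{app}. \qed

\subsection{Proof of Theorem \ref{thm:ev}}
Let $u$ be safe at radius $\rho$, and take expectations under \eqref{eq:test}. Since $\E w_j=\hat w_j$, the mean profile $y_j=\E u_j/\hat w_j$ belongs to $\mathcal P_j$. Write
\[
U_s=\sum_ju_{j,s},\qquad \hat U_s=\E U_s=\sum_j\hat w_jy_{j,s}.
\]
Form a network whose nodes are the root, the slots and the categories. It has arcs $o\to s$, and arcs $s\to j$ for $s\ge t_j$. Both kinds have decision time $s$. Define the causal map
\[
F_{o\to s}=U_s-\hat U_s,\qquad F_{s\to j}=u_{j,s}-w_jy_{j,s}.
\]
Its divergence is $0$ at each category and $\sum_j\xi_j\rho\delta_jy_{j,s}$ at slot $s$. Theorem \ref{thm:route} applies with $a_j(s)=\rho\delta_jy_{j,s}\ge0$ and $a_j=0$ at the categories. There is no circularity, because the test distribution does not depend on the $a_j$.

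Each $F_e$ has mean zero, so $\mu_e$ is twice the mean of its positive part and also twice the mean of its negative part. Safety gives $-w_jy_{j,s}\le F_{s\to j}\le w_j(r_{j,s}-y_{j,s})$ and $d^1_s\le U_s\le d^2_s$. Hence
\begin{equation}\label{eq:margin}
\mu_{s\to j}\le2\hat w_j\min\{y_{j,s},\,r_{j,s}-y_{j,s}\},\qquad
\mu_{o\to s}\le2\min\{\hat U_s-d^1_s,\,d^2_s-\hat U_s\}.
\end{equation}
Take the flows $g_i$ of \eqref{eq:route}, with $K_0\ge1$, and let $X=\sum_i\xi_ig_i/(4K_0)$. Then $|X_e|\le\mu_e/4$ on the whole cube. At radius $\rho/(4K_0)$, the counts are $w_j'=\hat w_j+\rho\delta_j\xi_j/(4K_0)\ge\hat w_j/2$. Define the affine causal policy
\[
u'_{j,s}=w'_jy_{j,s}+X_{s\to j}\quad(s\ge t_j),\qquad u'_{j,s}=0\quad(s<t_j).
\]
The first bound in \eqref{eq:margin} gives $0\le u'_{j,s}\le w'_jr_{j,s}$. Since $\partial X(j)=0$, we have $\sum_su'_{j,s}=w'_jm_j$. The divergence of $X$ at slot $s$ gives $\sum_ju'_{j,s}=\hat U_s+X_{o\to s}$, which lies in the band by the second bound in \eqref{eq:margin}. So $u'$ is safe at radius $\rho/(4K_0)$, and rescaling $\xi$ gives a safe affine policy at each smaller radius. Finally, $h\le2T$ and $|E|\le T(|\J|+1)$, so $4K_0\le C\log T\,\log(T|\J|)$. \qed

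\subsection{Proof of Theorem \ref{thm:net}}
Only the first inequality needs proof. Let $f$ be safe at radius $\rho$, with worst-case cost $W<\infty$. Take expectations under whichever distribution in Theorem \ref{thm:route} has the smaller $K_0\ge1$. The mean $\hat f=\E f$ is feasible for the nominal problem. Let $\eta_e=\min\{\hat f_e-\underline f_e,\overline f_e-\hat f_e\}$. As above, $F=f-\hat f$ satisfies $\mu_e\le2\eta_e$. Apply Theorem \ref{thm:route} to $F$ and the vectors $\rho a_j$, and set
\[
f'=\hat f+\frac1{2K_0}\sum_j\xi_jg_j .
\]
Then $|f'_e-\hat f_e|\le\eta_e$, so $f'$ is safe at radius $\rho/(2K_0)$.

To control the cost, let $f^0$ be an optimal nominal flow, with cost $W^0$ and optimal dual potential $p$. Put $\tilde c_e=c_e-\nabla_ep$. By complementary slackness, $f^0_e=\underline f_e$ if $\tilde c_e>0$, and $f^0_e=\overline f_e$ if $\tilde c_e<0$. By \eqref{eq:parts}, every flow $x$ within the bounds satisfies
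\begin{equation}\label{eq:cost}
c^{\mathsf T}x=W^0+\langle\partial x-b,p\rangle+\sum_e|\tilde c_e|\,|x_e-f^0_e| .
\end{equation}
Let $\Delta=W-W^0$. Apply \eqref{eq:cost} first to $\hat f$, and then to $f(\xi)$ with $\xi_j=\sign\langle a_j,p\rangle$. This gives
\[
\sum_e|\tilde c_e|\,|\hat f_e-f^0_e|\le\Delta,\qquad \rho\sum_j|\langle a_j,p\rangle|\le\Delta .
\]
If $\tilde c_e\ne0$, then $f^0_e$ is at a bound. So $\eta_e\le|\hat f_e-f^0_e|$, and hence $|f'_e-f^0_e|\le2|\hat f_e-f^0_e|$. Now \eqref{eq:cost} gives $c^{\mathsf T}f'(\xi)\le W^0+3\Delta$ for every $\xi$. The affine map $\frac23f^0+\frac13f'$ is therefore safe at radius $\rho/(6K_0)$ and has worst-case cost at most $W$. Since $h\le|E|$, we have $6K_0\le K$. Taking the infimum over $f$ completes the proof. \qed

\section{Scheduling Using a Safe Forward DP}\label{sec:forward}
After the arrivals at time $s$, the state $x_s$ lists the count $w_j$ and the remaining demand $z_j$ of each category that has arrived. It defines a residual instance of our model. Earlier slots are closed, empty categories are dropped, and every other category that has arrived becomes deterministic, with demand $z_j/w_j$ per vehicle.

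Let $\Gamma^*_s(x_s;\rho)$ be the set of allocations in slot $s$ made by policies that are safe for this instance at radius $\rho$. These are exactly the actions after which both promises can still be guaranteed. Let $\Gamma^{\aff}_s(x_s;\rho)$ be the corresponding set for affine policies. It is a projection of a polyhedron of polynomial size. In this section, $K$ is the factor in Theorem \ref{thm:ev}.

\begin{corollary}\label{cor:safe}
If $s<T$ and $u_s\in\Gamma^{\aff}_s(x_s;\rho)$, then $\Gamma^{\aff}_{s+1}(x_{s+1};\rho)$ is nonempty for all arrivals within radius $\rho$. Moreover, if $K\rho\le\rho_{\max}$, then
\[
\Gamma^*_s(x_s;K\rho)\subseteq\Gamma^{\aff}_s(x_s;\rho)\subseteq\Gamma^*_s(x_s;\rho).
\]
\end{corollary}

\begin{proof}
The first statement is the usual argument of \cite{goulart}: substituting the new arrivals into a safe affine policy leaves a safe affine policy. For the first inclusion, fix $u_s\in\Gamma^*_s(x_s;K\rho)$ and apply Theorem \ref{thm:ev} to the instance that remains after $u_s$ is executed. The second inclusion is immediate.
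\end{proof}

Thus, if $\rho\le\rho^{\aff}$, the forward pass of \cite{shao} can minimize over $\Gamma^{\aff}_s(x_s;\rho)$ in place of $\Gamma'(x_s)$. It then meets every deadline and every band constraint, however inaccurate the fitted value functions are.

The linear program can also be used without value functions. Give each allocation $u_{j,s}$ a unit cost $c_{j,s}\in\R$, and let $J_{\min}$ and $J_{\max}$ be the smallest and largest costs of a feasible nominal schedule.

\begin{corollary}\label{cor:cost}
Suppose that $0<\rho\le\rho^*/K$, and let $\xi$ have any distribution on the cube with mean zero. Then the expected cost of the best safe affine policy exceeds that of the optimal clairvoyant schedule by at most $(K\rho/\rho^*)(J_{\max}-J_{\min})$.
\end{corollary}

\begin{proof}
The mean of any feasible random schedule is a feasible nominal schedule, so its expected cost lies in $[J_{\min},J_{\max}]$. Let $\theta=K\rho/\rho^*$. Take a convex combination of a safe affine policy at radius $\rho^*/K$, with weight $\theta$, and an optimal nominal schedule, with weight $1-\theta$. It is safe at radius $\rho$, and its expected cost is at most $J_{\min}+\theta(J_{\max}-J_{\min})$.
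\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
In each of the following cases there is an instance in which some policy is safe at radius $1$, while every safe affine policy has radius at most the stated bound.
\begin{enumerate}
\item[(i)] The bound $8/(\ln n-1)$, for any $n\ge3$. This holds for a network with $T=n$, $|E|=3n+2$ and $h\le6$. It also holds for a charging instance with $T=2n+1$ and $|\J|=2n+2$.
\item[(ii)] The bound $2/3$, for a charging instance with $T=4$ that uses only items from the menu of \cite{shao}.
\item[(iii)] The bound $2/\sqrt n$, for any power of two $n$, if the condition $a_j\ge0$ is dropped. The network has $2n+2$ arcs, and all its decisions are made after $\xi$ is known.
\end{enumerate}
\end{theorem}

\begin{proof}
In all three examples, imbalances $X_v$ must be absorbed by two shared reserves of size $Z$:
\begin{equation}\label{eq:pools}
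\beta_v-\alpha_v=X_v,\qquad \alpha_v,\beta_v\ge0,\qquad \sum_v\alpha_v\le Z,\qquad\sum_v\beta_v\le Z .
\end{equation}
Taking the positive and negative parts of $X_v$ solves \eqref{eq:pools} whenever $\sum_v|X_v|\le Z$. Now suppose that all quantities are affine in $\xi$, and let $X_{v,k}$ be the coefficient of $\xi_k$ in $X_v$. Nonnegativity on the cube forces
\begin{equation}\label{eq:l1}
\sum_{v,k}|X_{v,k}|\le\sum_v\big(\alpha_v(0)+\beta_v(0)\big)\le2Z .
\end{equation}

(i) Take nodes $o,P^+,P^-$ and $v=1,\dots,n$, with $b=0$ and $Z=4n$. The arcs $o\to P^+$, $P^+\to v$, $v\to P^-$ and $P^-\to o$ have bounds $[0,Z]$ and decision time $n$. Call the flows on the two middle kinds $\beta_v$ and $\alpha_v$. An arc $v\to o$ with decision time $v$ carries $\gamma_v\in[-n,n]$. Let $t_k=k$, and let $a_k(v)=1/(k-v)$ for $v<k$ and zero elsewhere. The constraints are \eqref{eq:pools} with
\[
X_v=\gamma_v+\rho\sum_{k>v}\frac{\xi_k}{k-v}.
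\]
At $\rho=1$, choose $\gamma_v=\sum_{k<v}\xi_k/(k-v)$. Hilbert's inequality \cite{mv} states that the matrix with off-diagonal entries $1/(k-v)$ and zero diagonal has spectral norm at most $\pi$. So $\sum_v|X_v|\le\sqrt n\cdot\pi\sqrt n\le Z$, and the policy is safe. In an affine policy, $\gamma_v$ cannot involve $\xi_k$ for $k>v$. Hence \eqref{eq:l1} gives
\[
8n\ge\rho\sum_{i=1}^{n-1}\frac{n-i}{i}\ge\rho\,n(\ln n-1).
\]

For the charging instance, use the following categories.
\begin{itemize}
\item For each $k$, an uncertain category with $t_k=k$ and $\hat w_k=\delta_k=1$. Its rate limit is $a_k(v)$ in slot $n+v$ and zero in the other slots. Its demand is the sum of these limits.
\item For each $v$, one vehicle with demand $2n$ and rate limit $2n$ in slots $v$ and $n+v$ only. It draws $n-\gamma_v$ and $n+\gamma_v$ in these slots.
\item Two vehicles with rate limit $Z$ in slots $n+1,\dots,2n+1$, and demands $Z$ and $nZ$. In slot $n+v$ they draw $\alpha_v$ and $Z-\beta_v$, respectively.
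\end{itemize}
Fix the load in slot $n+v$ at $\sum_ka_k(v)+n+Z$, and let the other bands be nonbinding. The constraints are then the same as in the network.

(ii) Let $r=1$. The categories $(1,3,3)$ and $(2,2,2)$ have $1+\rho\xi_1$ and $1+\rho\xi_2$ vehicles. The categories $(1,1,2)$, $(2,1,3)$ and $(2,2,3)$ have $4$, $2$ and $2$ vehicles. Fix the load at $6$ in slot $2$ and at $4$ in slot $3$, and let the other bands be nonbinding.

Category $(1,1,2)$ draws $2+\gamma$ in slot $2$, where $\gamma\in[-2,2]$ is decided in slot $1$. In slot $v\in\{2,3\}$, the last two categories draw $\alpha_v$ and $2-\beta_v$. We obtain \eqref{eq:pools} with $Z=2$, $X_3=\rho(\xi_1+\xi_2)$ and $X_2=X_3+\gamma$. At $\rho=1$, the choice $\gamma=-2\xi_1$ gives $|X_2|+|X_3|\le2$, so a safe policy exists.

In an affine policy, $X_2$ has coefficients $(\kappa,\rho)$ for some $\kappa$. Evaluate $\beta_2+\beta_3$ at $\xi=(1,1)$ and $\alpha_2+\alpha_3$ at $\xi=(-1,-1)$, and add. With the first inequality in \eqref{eq:l1}, this gives
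\[
4\ge\sum_v\big(\alpha_v(0)+\beta_v(0)\big)+3\rho+\kappa\ge6\rho+|\kappa|+\kappa\ge6\rho .
\]

(iii) Use the network of (i) without the arcs $v\to o$. Let $Z=n^{3/2}$, and let $(a_k(v))$ be an $n\times n$ Hadamard matrix. At $\rho=1$ we have $\|X\|_2\le n$, so $\sum_v|X_v|\le Z$. For an affine policy, \eqref{eq:l1} gives $\rho n^2\le2n^{3/2}$.
\end{proof}

\begin{remark}
Theorem \ref{thm:net} and part (i) show that the worst-case loss is $\Theta(\log T)$ for networks whose path lengths are bounded by any fixed constant that is at least $6$. For instances of size polynomial in $T$, it lies between the orders $\log T$ and $\log^2T$. The charging instance in (i) has rate limits that vary over time. For a constant rate on an interval, as in \cite{shao}, our lower bound on the loss is only $3/2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We showed that a linear program determines, up to a polylogarithmic factor, how much arrival uncertainty an EV fleet can tolerate while keeping a two-sided demand response commitment. The same program supplies a safe policy and a recursively feasible action set. The underlying routing theorem gives the same guarantee for multistage robust minimum cost flows, where a logarithmic loss is necessary. The bounds are asymptotic, and our constants are too large to be informative for a horizon of $24$ slots, although the radius returned by the linear program is safe at every horizon. It remains open whether one logarithm suffices for all networks, and whether the loss is bounded by a constant when each vehicle has a constant rate limit on an interval.

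\appendix
\section{The Second Distribution in Theorem \ref{thm:route}}\label{app}
Choose a depth $D$ uniformly from $\{0,\dots,L-1\}$, independently of the signs $\varepsilon_B$. Let $\xi_j$ be the sign of the block of depth $D$ that contains $t_j$. We prove \eqref{eq:dual} with $K_0=4HL$.

Set $A_B=\varphi_{s(B)}-\varphi_{s(\mathrm{par}(B))}$, with $A_B=\varphi_1$ for the top block. Then $\sum_{B\ni k}A_B=\varphi_k$. With $\Phi=\sum_{\dep(B)=D}\varepsilon_BA_B$, we obtain
\[
\E\langle\partial F,\Phi\rangle=\frac1L\sum_j\langle a_j,\varphi_{t_j}\rangle\ge\frac S{2L}.
\]
Conditionally on $D$, blocks with $s(B)>\tau_e$ contribute nothing to $\E[F_e\nabla_e\Phi]$, as before. For $k\le\tau_e$, Lemma \ref{lem:sat}(ii) gives $\nabla_e\varphi_k=\nabla_e\min\{\varphi_k,H\ell_e\}$. At each endpoint of $e$, the sequence $\min\{\varphi_k,H\ell_e\}$ is nondecreasing and lies in $[0,H\ell_e]$. The intervals $(s(\mathrm{par}(B)),s(B)]$ at a fixed positive depth are disjoint, and there is only one block at depth zero. Therefore
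\[
\sum_{\dep(B)=D,\ s(B)\le\tau_e}|\nabla_eA_B|\le2H\ell_e .
\]
By \eqref{eq:parts}, $S/(2L)\le2H\sum_e\ell_e\mu_e$, as required. \qed

\begin{thebibliography}{99}
\bibitem{angeli} D. Angeli, Z. Dong and G. Strbac. On optimal coordinated dispatch for heterogeneous storage fleets with partial availability. arXiv:2203.08659, 2022.
\bibitem{bartal} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.
\bibitem{bental} A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. \emph{Mathematical Programming}, 99, 2004.
\bibitem{bg} D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. \emph{Mathematical Programming}, 134, 2012.
\bibitem{bip} D. Bertsimas, D. A. Iancu and P. A. Parrilo. Optimality of affine policies in multistage robust optimization. \emph{Mathematics of Operations Research}, 35, 2010.
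\bibitem{eg} O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. arXiv:1807.00163, 2018.
\bibitem{gardner} M. Gardner. White and brown music, fractal curves and one-over-$f$ fluctuations. \emph{Scientific American}, 238(4), 1978.
\bibitem{goulart} P. J. Goulart, E. C. Kerrigan and J. M. Maciejowski. Optimization over state feedback policies for robust control with constraints. \emph{Automatica}, 42, 2006.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem{iancu} D. A. Iancu, M. Sharma and M. Sviridenko. Supermodularity and affine policies in dynamic robust optimization. \emph{Operations Research}, 61, 2013.
\bibitem{kp} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica}, 34, 1970.
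\bibitem{li} T. Li, S. H. Low and A. Wierman. Real-time flexibility feedback for closed-loop aggregator and system operator coordination. arXiv:2006.13814, 2020.
\bibitem{liu} J. Liu, X. Ai, C. Chen, S. Li, S. Cui, J. Fang and J. Wen. Reachable-set decomposition for real-time aggregation of multi-zone HVAC fleets. arXiv:2605.13836, 2026.
\bibitem{lorca} A. Lorca and X. A. Sun. Multistage robust unit commitment with dynamic uncertainty sets and energy storage. arXiv:1604.04890, 2016.
\bibitem{mv} H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. \emph{Journal of the London Mathematical Society (2)}, 8, 1974.
\bibitem{mukhi} K. Mukhi, G. Loho and A. Abate. Exact characterization of aggregate flexibility via generalized polymatroids. arXiv:2503.23458, 2025.
\bibitem{murthy} K. Murthy and D. Padmanabhan. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120, 2026.
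\bibitem{nakahira} Y. Nakahira, N. Chen, L. Chen and S. H. Low. Smoothed least-laxity-first algorithm for EV charging. In \emph{ACM e-Energy}, 2017.
\bibitem{pisier} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}, Chapter 2. Cambridge University Press, 1989.
\bibitem{poss} M. Poss and C. Raack. Affine recourse for the robust network design problem: between static and dynamic routing. ZIB-Report 11-03, 2011.
\bibitem{racke} H. R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. In \emph{STOC}, 2008.
\bibitem{shao} S. Shao, F. Harirchi, D. Dave and A. Gupta. Preemptive scheduling of EV charging for providing demand response services. arXiv:2208.09790, 2022.
\bibitem{thomae} S. Thom\"a, G. Walther and M. Schiffer. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403, 2022.
\bibitem{exact} When is affine recourse universally exact in two-stage robust linear programs? Preprint, arXiv:2612.13389, 2026.
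\bibitem{xu} Y. Xu, F. Pan and L. Tong. Dynamic scheduling for charging electric vehicles: a priority rule. arXiv:1602.00372, 2016.
\end{thebibliography}

\end{document}
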